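# One Recalibration Is Enough: The Optimal Worst-Case Order of Local Convergence for Nonlinear Kalman Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error of a nonlinear Kalman filter often stops decreasing as the sensors become more precise. Jiang, Shi, and Moura found that re-approximating the measurement model once after the update can lower this floor by orders of magnitude. We determine how far any recursive filter can lower it. We consider time-varying systems with bounded Lipschitz Jacobians whose linearized state is determined by $\ell\ge2$ consecutive measurements, under small initial uncertainty and small bounded noise. In the worst case, a filter that evaluates each measurement function a bounded number of times, all before seeing the measurement, can at best double its number of correct digits every $\ell$ steps. A filter with finite memory that does not revisit old measurement functions can at best do so every $\ell-1$ steps, however much it iterates. Both limits are attained, down to the noise level, by Kalman filters with enlarged noise covariances. The faster one linearizes each measurement function twice. With suitable tuning and independent zero-mean disturbances, the expected normalized squared error of these filters is at most $1+\delta$ per coordinate at all times, even when the noise covariances are singular or zero.

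## 1 Introduction

The Kalman filter (KF) compresses the past into a mean and a covariance. For a linear Gaussian system, this compression loses nothing. If $\ell$ consecutive measurements determine the state and the noise has size $\sigma$, the error is $O(\sigma)$ after $\ell$ steps.

The extended Kalman filter (EKF), its second-order version (EKF2), and the unscented and cubature Kalman filters (UKF and CKF) use the same compression for nonlinear systems. Each replaces the measurement function by an approximation around the predicted state and then discards the function. With a precise sensor, the approximation error can be much larger than the noise [4]. The actual error then reaches a floor, while the reported covariance can continue to shrink.

Jiang, Shi, and Moura [1] proposed to approximate the measurement function a second time, after the update. In their simulations, this "recalibrate" step greatly improves accuracy, consistency, and convergence speed, and it outperforms the iterated EKF (IEKF). Their theorems treat one update under a random model of the approximation errors. They leave stability and the effect of enlarging the noise covariances to future work. The subsequent analyses of covariance compensation [2] and probe sets [3] also concern a single transformation or update. Three questions therefore arise. Could a better moment rule replace the second approximation? Would further approximations help? Can a recursive filter remove the floor altogether?

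Earlier convergence theory does not answer these questions. The local EKF stability theorems [5, 6] give exponential convergence for fixed design covariances, with constants that are not uniform when the noise tends to zero under a fixed prior. The rates in [7] are sublinear or linear. Faster convergence is known for Newton observers [8], which revisit a window of past equations, and for the incremental Newton method [9], which converges quadratically per pass through a fixed finite sum. On the converse side, maximal orders are classical in root finding [10]. The memory–precision bounds [11, 12] concern high-dimensional linear regression with at most quadratically many bits, an obstruction that a KF of sufficient precision avoids. The obstruction studied here comes from nonlinearity and is already present in dimension two.

Let $\varepsilon$ denote the initial uncertainty and put
$$\nu_1(k)=\Big\lfloor \frac{k}{\ell}\Big\rfloor,\qquad \nu_2(k)=\Big\lfloor \frac{k-1}{\ell-1}\Big\rfloor .$$
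The main contributions are as follows.

- We prove two worst-case error floors for time-varying sensors with two bounded derivatives (Theorem 1). A filter that evaluates each sensor at $B$ points before seeing its measurement has error at least $(c\varepsilon/B^2)^{2^{\nu_1(k)}}$ at step $k$. A filter that retains all measurements, but only $B$ further bits about past sensors, has error at least $(c\varepsilon/B^2)^{2^{\nu_2(k)}}$.
- We attain both exponents with filters that carry only a mean and a covariance. For small $\varepsilon$, bounded noise of size $\sigma\le\varepsilon$, and uniform reconstructibility, the error is $O\big(\sigma+(C\varepsilon)^{2^{\nu_j(k)}}\big)$ with $j=1$ or $2$ linearizations of each sensor (Theorem 3).
- For independent, zero-mean, bounded disturbances, we prove that the overconfidence of these filters can be kept below any prescribed tolerance, uniformly in time and in the noise covariances (Theorem 2). For small, uniformly nondegenerate noise, they can also be tuned to match the KF linearized along the true trajectory after the transient (Theorem 4).

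Section 2 proves the lower bounds and introduces the filters. Section 3 establishes their performance, and Section 4 concludes.

## 2 Method

### 2.1 General formulation

Consider the system
$$x_k=f_k(x_{k-1})+w_k,\qquad z_k=h_k(x_k)+v_k,\qquad k\ge1, \tag{1}$$
where $x_k\in\mathbb R^n$ and known inputs are absorbed into $f_k$ and $h_k$. The estimate after step $k$ is $\hat x_k$, its reported covariance is $P_k$, and its error is $e_k=x_k-\hat x_k$.

For $P\succ0$, write $|y|_P=(y^TP^{-1}y)^{1/2}$. Write $P'\approx_t P$ if $e^{-t}P\preceq P'\preceq e^tP$. The Jacobians along the true trajectory are $F_k^*=Df_k(x_{k-1})$ and $H_k^*=Dh_k(x_k)$. Fix $L,\rho\ge1$ and an integer $\ell\ge2$.

**Assumption 1 (smoothness).** The Jacobians $Df_k$ and $Dh_k$ have norm at most $L$ and are $L$-Lipschitz.

**Assumption 2 (reconstructibility).** Almost surely, for every $j\ge1$, every sequence with $y_i=F_i^*y_{i-1}$ for $j<i<j+\ell$ satisfies
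$$|y_{j+\ell-1}|\le L\max_{j\le i<j+\ell}|H_i^*y_i| .$$

**Assumption 3 (bounded disturbances).** There are numbers $0\le\sigma\le\varepsilon$ and deterministic matrices $0\prec P_0\preceq\varepsilon^2I$ and $0\preceq Q_k,R_k\preceq\sigma^2I$ such that
$$e_0=P_0^{1/2}\xi_0,\qquad w_k=Q_k^{1/2}\xi_k,\qquad v_k=R_k^{1/2}\zeta_k,\qquad |\xi_k|,|\zeta_k|\le\rho .$$

**Assumption 4 (moments).** The true initial state is deterministic. The vectors $\xi_0,\xi_1,\zeta_1,\dots$ are independent, have zero mean, and have covariance at most $I$.

Uniform observability of the linearization over $\ell$ steps implies Assumption 2. The dynamics need not be stable or invertible. In Assumption 4, the initial estimate is drawn around an arbitrary fixed true state, as in most of the experiments in [1]. Gaussian disturbances satisfy Assumptions 3 and 4 on a finite horizon after conditioning on the event that all normalized disturbances have norm at most $\rho$.

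### 2.2 The conventional framework and its limits

We first observe that neither iteration nor the recalibration step of [1] is sufficient by itself.

**Example.** Let $x=(0,\varepsilon/2)$ be a constant state, with $P_0=\varepsilon^2I$, $Q_k=0$, and $R_k=\sigma^2$. Measure the two coordinates alternately. All sensors are linear except the first,
$$h_1(x)=x^{(1)}+g(x^{(2)}),\qquad g(t)=1-\cos(\max\{t,0\}).$$
Let the coordinates of $e_0$ be independent and uniform on $\{-\varepsilon,\varepsilon\}$. With probability $1/2$, we have $\hat x_0^{(2)}<0$, and the first update leaves this coordinate unchanged. The EKF, EKF2, IEKF, and the recalibrated EKF and EKF2 of [1] then all coincide with the linear KF that ignores $g$. They report a variance of at most $\sigma^2$ for $x^{(1)}$. As $\sigma\to0$, their absolute error in this coordinate tends to $g(\varepsilon/2)/\lceil k/2\rceil$, which is of order $\varepsilon^2/k$.

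This particular floor can be lowered greatly. To find the floors that cannot, we define two classes of filters by the information they use. Both may use randomization and unlimited computation.

**Definition 1.** A *$B$-point predictive filter* evaluates $h_k$, together with any of its derivatives, at no more than $B$ points. It chooses these points, possibly adaptively, before seeing $z_k$. It has no other access to $h_k$, and its memory is unlimited.

**Definition 2.** A *$B$-bit filter* has unrestricted access to $h_k$ and $z_k$ during step $k$. Between steps, it retains all past measurements exactly, together with at most $B$ further bits. It has no other access to past measurement functions.

Definition 1 covers the conventional EKF, EKF2, UKF, and CKF with any covariance inflation. It also covers ensemble KFs and bootstrap particle filters. Definition 2 covers finite-precision implementations of recursive filters, including iterated filters, Gaussian-sum filters, and filters with a "back out" step.

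The lower bounds need only a simple class $\mathcal C_\ell$ of systems. The state $x\in\mathbb R^\ell$ is constant, and
$$h_k(x)=x^{(k)}+g_k\big(x^{(k+\iota)}\big),\qquad |g_k'|\le\tfrac12,\quad |g_k''|\le1 . \tag{2}$$
Here the $g_k$ are smooth, coordinates are numbered modulo $\ell$, and $\iota\in\{0,1\}$ is the same for all $k$. Considering the largest coordinate of $y$ shows that Assumptions 1 and 2 hold with $L=2\sqrt\ell$.

The map $(h_1,\dots,h_\ell)$ is the identity plus a $\frac12$-contraction in the maximum norm. Thus, an estimator that can revisit all sensors attains error $O(\sigma)$ at step $\ell$.

**Theorem 1.** *For $\ell\ge2$ and $\delta\in(0,1)$, there is $c=c(\ell,\delta)>0$ with the following property. Let $B\ge1$ and $0<\varepsilon\le1$, and let $x$ be uniform on $[-\varepsilon/2,\varepsilon/2]^\ell$. In each case below, there is a random system in $\mathcal C_\ell$, independent of $x$, such that for every filter of the stated class and every $k\ge1$, the stated bound holds with probability at least $1-\delta$.*

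*(a) For $B$-point predictive filters, $|e_k|\ge(c\varepsilon/B^2)^{2^{\nu_1(k)}}$.*

*(b) For $B$-bit filters, $|e_k|\ge(c\varepsilon/B^2)^{2^{\nu_2(k)}}$.*

*The measurement noise may be any sequence independent of the state and sensors, including zero.*

**Proof.** Take $\iota=0$ for (a) and $\iota=1$ for (b), and set $d=\ell-\iota$. By conditioning on the noise and on the filter's random seed, we may assume that the filter is deterministic and receives exact measurements.

*The sensors.* Put $\alpha_k=\delta/(20k^2)$ and $N_k=\lceil B/\alpha_k^2\rceil$. Starting from $a_j=\varepsilon$ for $j\le0$, define
$$b_k=a_{k-d}/N_k,\qquad a_k=(c_0\alpha_kb_k)^2, \tag{3}$$
where $c_0\in(0,1]$ is a small absolute constant. By induction, both sequences are nonincreasing.

Divide the real line into cells of length $b_k$. Call the concentric subinterval of length $(1-\alpha_k)b_k$ the *plateau* of a cell. Choose a smooth function $\psi_{k,j}$ with values in $[0,1]$, supported in the interior of cell $j$ and equal to one on its plateau. For small $c_0$, we can arrange that
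$$|\psi_{k,j}'|\le(c_0\alpha_kb_k)^{-1},\qquad |\psi_{k,j}''|\le(c_0\alpha_kb_k)^{-2}.$$
Let
$$g_k=a_k\sum_j u_{k,j}\psi_{k,j},$$
where all $u_{k,j}$ are independent and uniform on $[0,1]$. These functions satisfy (2).

*The invariant.* Let the record $Y_k$ contain all measurements through step $k$. In case (a), it also contains the index and coefficient of every cell in which the filter has made an evaluation. In case (b), it also contains all memory contents so far.

We construct an auxiliary law for $(Y_k,X_k,x)$, where $X_k$ is an axis-parallel box, with the following properties.

1. Given $(Y_k,X_k)$, the state $x$ is uniform on $X_k$.
2. The law of $(Y_k,x)$ is within total variation distance $4\sum_{i\le k}\alpha_i$ of its true law.
3. Side $(i)$ of $X_k$ has length $a_i$ for $k-d<i\le k$. In case (b), the remaining side $(k+1)$ has length $(1-\alpha_k)b_k$, or $\varepsilon$ if $k=0$.

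The initial cube gives these properties for $k=0$. Suppose that they hold at step $k-1$. Draw $g_k$ independently and run step $k$ of the filter. The same transition applies to the true and auxiliary laws, so their distance does not increase. We now modify the auxiliary law in up to three ways.

First, side $(k+\iota)$ has length $N_kb_k$ and contains at least $N_k-1$ whole cells. Let $\mathcal J$ be the set of these cells. In case (a), remove from $\mathcal J$ the at most $B$ cells evaluated at this step. These evaluations precede $z_k$. Conditioning on them therefore leaves $x$ uniform on the box and the remaining coefficients independent and uniform.

Make $x^{(k+\iota)}$ uniform on the union of the plateaus in $\mathcal J$. This changes the law by at most
$$\alpha_k+(B+1)/N_k\le2\alpha_k .$$
If $J$ is the selected cell, the measurement is now $x^{(k)}+a_ku_{k,J}$.

Second, given $J$ and the preceding conditioning, $x^{(k)}$ is uniform on an interval of length at least $b_k/2$. This interval is the plateau of $J$ in case (a), and side $(k)$ of $X_{k-1}$ in case (b). Draw a fresh uniform point $Z$ from it and set
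$$x^{(k)}=Z-a_ku_{k,J},\qquad z_k=Z . \tag{4}$$
A uniform distribution has been shifted by at most $a_k$, so the law changes by at most $2a_k/b_k\le\alpha_k$. In case (a), $u_{k,J}$ is now uniform given $(Y_k,X_{k-1},J)$.

Third, consider case (b) and condition on $(Y_{k-1},X_{k-1},Z)$. The coefficients $u_{k,j}$ are independent and uniform, and the new memory content $\mu_k$ is a function of them. The cell $J$ is uniform on $\mathcal J$ and independent of the coefficients. Since $\mu_k$ has at most $B$ bits, its mutual information with the independent coefficients satisfies
$$\sum_{j\in\mathcal J}I(u_{k,j};\mu_k)\le B\ln2 .$$
This is the standard argument for the index problem in one-way communication; see [13], and [14] for related geometric streaming bounds. Replace $u_{k,J}$ in (4) by a fresh uniform variable, leaving $\mu_k$ unchanged. By Pinsker's and Jensen's inequalities, this changes the joint law of the record, $J$, and $x$ by at most
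$$\sqrt{\frac{B\ln2}{2(N_k-1)}}\le\alpha_k .$$

Define $X_k$ by replacing side $(k)$ with $[Z-a_k,Z]$. In case (b), also replace side $(k+1)$ with the plateau of $J$. All three properties now hold at step $k$. The accumulated distance is always less than $\delta/3$.

*The error.* In case (a), the output is a function of $Y_k$, and $x^{(k+1)}$ is conditionally uniform on an interval of length $a_{k+1-\ell}$.

In case (b), the output may use all of $h_k$, so we start from the invariant at step $k-1$. Replace $x^{(k)}$ by $Z-g_k(x^{(k+1)})$, where $Z$ is a fresh uniform point of side $(k)$. As before, this costs at most $\alpha_k$. The output is now a function of $(Y_{k-1},g_k,Z)$. Given these variables and $X_{k-1}$, the coordinate $x^{(k+1)}$ is again uniform on an interval of length $a_{k+1-\ell}$.

In both cases, the true law therefore satisfies
$$\Pr\big(|e_k|\le\tfrac\delta4a_{k+1-\ell}\big)\le\tfrac\delta2+\tfrac\delta3<\delta .$$

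It remains to solve (3). We have $a_j\ge\big(a_{j-d}/(C_\delta Bj^6)\big)^2$ for $j\ge1$. For $j>-d$ and $i=\lceil j/d\rceil$, iteration gives
$$\ln\frac1{a_j}\le2^i\Big[\ln\frac1\varepsilon+2\sum_{t\ge1}2^{-t}\ln\big(C_\delta B(t\ell)^6\big)\Big]\le2^i\ln\frac{B^2}{c\varepsilon}.$$
Finally, $\lceil(k+1-\ell)/d\rceil$ equals $\nu_1(k)$ for $d=\ell$ and $\nu_2(k)$ for $d=\ell-1$. The factor $\delta/4$ is absorbed into $c$. ∎

The two floors have different causes. A predictive filter must approximate the sensor before it knows where the approximation will be needed. Seeing the measurement removes this difficulty in the measured direction. However, the state can still lie anywhere on a piece of a curved level set, and a finite memory cannot retain that piece exactly.

### 2.3 The proposed filter

Choose $\theta\in(0,1]$ and $\gamma\ge1$, and define
$$s(P)=\operatorname{tr}P+\sigma^2 .$$
If a linearization point has uncertainty $P$, the Taylor remainder has size $O(s(P))$. The filter treats this remainder as additional noise of standard deviation $\gamma s(P)$.

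Given the prediction $(\hat x_k^-,P_k^-)$, a linearization point $\bar x$, and the covariance $\Pi$ of that point, put
$$H=Dh_k(\bar x),\qquad S=HP_k^-H^T+R_k+\gamma^2s(\Pi)^2I,\qquad K=P_k^-H^TS^{-1},$$
and define
$$\mathcal U_k(\bar x,\Pi)=\Big(\hat x_k^-+K\big[z_k-h_k(\bar x)-H(\hat x_k^--\bar x)\big],\ \ P_k^--KSK^T\Big). \tag{5}$$

**Algorithm 1.** For each $k\ge1$:

1. **Predict.** Set $F_k=Df_k(\hat x_{k-1})$, $\hat x_k^-=f_k(\hat x_{k-1})$, and
$$P_k^-=(1+\theta)F_kP_{k-1}F_k^T+Q_k+\gamma^2s(P_{k-1})^2I .$$
2. **Update.** Set $(\tilde x_k,\tilde P_k)=\mathcal U_k(\hat x_k^-,P_k^-)$.
3. **Recalibrate.** Set $(\hat x_k,P_k)=\mathcal U_k(\tilde x_k,\tilde P_k)$.

We call this the *two-pass filter*. Both passes start from the same prediction, so the measurement is counted once. The *one-pass filter* omits step 3 and returns $(\tilde x_k,\tilde P_k)$. It is a 1-point predictive filter.

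### 2.4 Relationship to recalibrated and iterated filters

As in [1], the two-pass filter re-approximates the sensor exactly once. It differs from [1] in three ways: the second approximation also corrects the state, the covariances are enlarged, and there is no "back out" step. The results below concern Algorithm 1. The example in Section 2.2 shows that the accuracy and consistency guarantees fail for the recalibrated EKF of [1].

The ingredients of Algorithm 1 are known. Formula (5) is a Gauss–Newton step of the IEKF [15] with enlarged noise. Assessing the linearization error at the posterior scale is the principle of posterior linearization [16]. Treating Taylor remainders as noise appears in underweighting [17], set-membership filtering [18], and covariance compensation [2]. The factor $1+\theta$ is fading memory [19]. The contribution here is to prove that this combination, stopped after two passes, is consistent and meets the bound of Theorem 1(b).

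## 3 Results

Throughout this section, put
$$D=12\rho/\theta,\qquad \beta=(1+\theta)^{-1/2}\le1-\theta/4,\qquad \eta=LD^2/\gamma .$$
Write $p_k=s(P_k)$, $p_k^-=s(P_k^-)$, and $\tilde p_k=s(\tilde P_k)$. Let $H_k$ and $q_k$ be the Jacobian and the value of $s(\Pi)$ used in the final pass. Thus, $q_k=p_k^-$ for one pass and $q_k=\tilde p_k$ for two passes. The effective noise covariances are
$$Q_k^e=Q_k+\gamma^2p_{k-1}^2I,\qquad R_k^e=R_k+\gamma^2q_k^2I .$$

In the notation of Appendix A, the prediction and the final pass form a linear KF step with data
$$\mathcal D_k=\big((1+\theta)P_{k-1},F_k,H_k,Q_k^e,R_k^e\big)$$
and error map $\mathcal E_{\mathcal D_k}$. Unless stated otherwise, $C$ and $c$ denote positive constants depending only on $n,\ell,L$.

### 3.1 Covariance estimation accuracy

**Theorem 2.** *Under Assumptions 1 and 3, both filters have the following properties.*

*(a) If $\gamma\ge LD^2$, then $|e_k|_{P_k}\le D$ for every $k$.*

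*(b) Suppose also that Assumption 4 holds. For each $\delta>0$, there is $\gamma_0=\gamma_0(n,L,\rho,\theta,\delta)$ such that, for all $\gamma\ge\gamma_0$, all $k$, and every fixed vector $u\ne0$,*
$$\frac1n\,\mathbb E\big[e_k^TP_k^{-1}e_k\big]\le1+\delta,\qquad \mathbb E\Big[\frac{(u^Te_k)^2}{u^TP_ku}\Big]\le1+\delta . \tag{6}$$
*The threshold $\gamma_0$ does not depend on $P_0$, $Q_k$, $R_k$, or $\sigma$.*

**Proof.** (a) The claim holds at $k=0$. Suppose that it holds at $k-1$. Taylor's theorem gives
$$x_k-\hat x_k^-=F_ke_{k-1}+w_k+r_k,\qquad |r_k|\le\tfrac12LD^2p_{k-1}.$$
Thus $|r_k|_{Q_k^e}\le\eta/2$, while $|w_k|_{Q_k^e}\le\rho$. Lemma 1(a), with $H=0$, gives
$$|x_k-\hat x_k^-|_{P_k^-}\le\beta D+\rho+\eta/2\le D .$$

Now consider any pass with $|x_k-\bar x|_\Pi\le D$. The innovation in (5) equals
$$H(x_k-\hat x_k^-)+v_k+r_k',\qquad |r_k'|\le\tfrac12LD^2s(\Pi).$$
The resulting error is the linear error map of that pass applied to $(e_{k-1},w_k+r_k,v_k+r_k')$. By Lemma 1(a), its normalized size is at most
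$$\beta D+2\rho+\eta\le D . \tag{7}$$
Applying this to each pass in turn proves (a).

We record one further estimate. Since $\tilde p_k\le p_k^-$, the measurement Jacobians of the two passes differ by at most $2LD\sqrt{p_k^-}$. Substituting the second Jacobian into the first pass is therefore a perturbation of size at most $2\eta$ in Lemma 1(c). For $\eta$ below an absolute constant, it at most doubles the output covariance. Reducing $s(\Pi)$ from $p_k^-$ to $\tilde p_k$ can only decrease that covariance. Hence, for both filters,
$$p_k\le2\tilde p_k\le2q_k\le2p_k^- . \tag{8}$$

(b) The gains depend on the disturbances, so we compare them with gains that do not depend on recent disturbances. Fix an integer $\tau\ge1$ and let $j=\max\{k-\tau,0\}$. If $j>0$, condition on all disturbances through step $j$. Constants $C_\tau$ below depend only on $n,L,\tau$.

Define $x_j^\circ=x_j$ and $x_i^\circ=f_i(x_{i-1}^\circ)$ for $j<i\le k$. Then $|x_i-x_i^\circ|\le C_\tau\rho\sigma$. Run the covariance equations of Algorithm 1 from $P_j^\circ=P_j$, evaluating every Jacobian on $x^\circ$. The resulting data $\mathcal D_i^\circ$ and covariances $P_i^\circ$ are conditionally deterministic.

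Because $\sigma^2\le s(\Pi)$, every actual linearization point with covariance $\Pi$ lies within $C_\tau D\sqrt{s(\Pi)}$ of its reference point. The corresponding effective noise covariance is at least $\gamma^2s(\Pi)^2I$. Together with (8), this verifies both Jacobian conditions of Lemma 1(c) with size $C_\tau\eta$.

Moreover, if $\Pi^\circ\approx_t\Pi$, the associated effective noise covariances are related by $\approx_{2t}$. Apply Lemma 1(c) successively to the prediction and to each pass, for at most $\tau$ steps. For sufficiently small $\eta$, all actual and reference covariances in this window are related by $\approx_{C_\tau\eta}$.

Set $e_j^\circ=0$ if $j>0$ and $e_0^\circ=e_0$ if $j=0$, and define
$$e_i^\circ=\mathcal E_{\mathcal D_i^\circ}(e_{i-1}^\circ,w_i,v_i).$$
By Assumption 4 and Lemma 1(a), $e_k^\circ$ has conditional mean zero and conditional covariance at most $P_k^\circ$. The induction in (7) also gives $|e_i^\circ|_{P_i^\circ}\le D$. By linearity,
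$$e_i-e_i^\circ=\mathcal E_{\mathcal D_i}(e_{i-1}-e_{i-1}^\circ,r_i,r_i')+\big(\mathcal E_{\mathcal D_i}-\mathcal E_{\mathcal D_i^\circ}\big)(e_{i-1}^\circ,w_i,v_i).$$
Parts (a) and (c) of Lemma 1 yield
$$|e_i-e_i^\circ|_{P_i}\le\beta|e_{i-1}-e_{i-1}^\circ|_{P_{i-1}}+C_\tau D\eta .$$
Consequently,
$$|e_k-e_k^\circ|_{P_k}\le\Delta:=\beta^\tau D+C_\tau D\eta .$$
By the triangle inequality in mean square, each left side in (6) is at most $(e^{C_\tau\eta}+\Delta)^2$. Choose $\tau$ large, and then choose $\gamma_0$ large. ∎

The first quantity in (6) is the expectation of the average normalized estimation error squared (ANEES) used in [1]. The bound includes the regime of those experiments, in which the process noise is fixed and the measurement noise tends to zero. It would also hold for a uselessly large covariance, so we next bound $P_k$.

### 3.2 State estimation accuracy

**Theorem 3.** *Under Assumptions 1–3, there are $c,C>0$, depending only on $n,\ell,L$, such that the following holds whenever $\eta\le c$ and $\gamma\varepsilon\le c$. For every $k\ge1$,*
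$$\frac{|e_k|}{D}\le\sqrt{\operatorname{tr}P_k}\le C\Big[\sigma+\gamma^{-1}(C\gamma\varepsilon)^{2^{\nu(k)}}\Big], \tag{9}$$
*where $C\gamma\varepsilon\le1/2$. Here $\nu=\nu_1$ for the one-pass filter and $\nu=\nu_2$ for the two-pass filter. The admissible initial uncertainty $c/\gamma$ does not shrink as $\sigma\to0$.*

**Proof.** The first inequality follows from Theorem 2(a). For the second, the prediction equation gives
$$p_i^-\le Cp_{i-1}\qquad\text{whenever }\gamma^2p_{i-1}\le1 . \tag{10}$$

Let $k\ge\ell$ and $j=k-\ell+1$. Suppose that $\gamma^2q_j$ is below a sufficiently small constant. By (8) and (10), the quantities $p_j,\dots,p_k$, $q_j,\dots,q_k$, and $p_k^-$ are all at most $Cq_j$.

Take any $y_k$ with $|y_k|_{\tilde P_k}\le1$. Apply Lemma 1(b) to the first pass at step $k$, and then to the final passes at steps $k-1,\dots,j$. This produces $y_{k-1},\dots,y_j$ such that
$$|y_i|\le C\sqrt{q_j},\qquad |H_iy_i|\le C(\sigma+\gamma q_j)\qquad(j\le i\le k),$$
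$$|y_i-F_iy_{i-1}|\le C(\sigma+\gamma q_j)\qquad(j<i\le k).$$
In these inequalities only, $H_k$ denotes the first-pass Jacobian.

By the proof of Theorem 2(a), each Jacobian here is within $CD\sqrt{q_j}$ of its value on the true trajectory. Since $D\le\gamma$, the same inequalities hold for $F_i^*$ and $H_i^*$, with a larger $C$.

The exact solution of the true linearized dynamics that starts from $y_j$ therefore stays within $C(\sigma+\gamma q_j)$ of $y_i$. Its outputs are also at most $C(\sigma+\gamma q_j)$. Assumption 2 gives $|y_k|\le C(\sigma+\gamma q_j)$. Since $y_k$ was arbitrary,
$$\tilde p_k\le C\big(\sigma^2+\gamma^2q_{k-\ell+1}^2\big). \tag{11}$$

For two passes, $q_k=\tilde p_k$; put $d=\ell-1$. For one pass, $q_{k+1}\le C\tilde p_k$ by (10); put $d=\ell$. In both cases there is $C_1$ such that
$$q_1,\dots,q_d\le C_1\varepsilon^2,\qquad q_{j+d}\le C_1(\sigma^2+\gamma^2q_j^2),$$
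provided that $\gamma\varepsilon$ and $\gamma^2q_j$ are small.

Put $t_j=C_1\gamma^2q_j$, $a=(C_1\gamma\sigma)^2$, and $b=(C_1\gamma\varepsilon)^2$. Then $a\le b$ and $t_{j+d}\le2\max\{a,t_j^2\}$. For sufficiently small $b\le1/4$, induction gives
$$t_{j+id}\le\max\big\{2a,\ \tfrac12(2b)^{2^i}\big\}\le2b,\qquad1\le j\le d,\quad i\ge0 .$$
The last bound keeps the required smallness condition valid throughout the induction.

For two passes, (8) now proves (9), with exponent $2^{\lfloor(k-1)/d\rfloor}$. For one pass and $k\ge\ell$, insert the bound for $q_{k-\ell+1}$ into (11). The resulting exponent is $2\cdot2^{\lfloor(k-\ell)/\ell\rfloor}=2^{\nu_1(k)}$. For $k<\ell$, use $p_k\le C\varepsilon^2$. ∎

Equation (11) explains the value of recalibration. Accuracy is limited by the approximation of the oldest sensor in the current window. The second pass makes that approximation with one more measurement available, which shortens each doubling cycle by one step.

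### 3.3 Convergence time and memory

The exponents in Theorems 1 and 3 agree at every step. To compare them in the same memory model, we check that the two-pass filter tolerates rounding.

For $\sigma>0$, the information form of the update gives $P_k\succeq\gamma^2\sigma^4I/(1+L^2)$. After each step, round the entries of $\hat x_k$ to multiples of $\sigma^2$, and round those of $P_k$ symmetrically to multiples of $\sigma^4$. The covariance changes by a relative amount $O(\gamma^{-2})$, and $|e_k|_{P_k}$ changes by $O(\gamma^{-1}+D\gamma^{-2})$.

For large $\gamma$, the unused margin in (7) absorbs this change. Theorem 2(a) therefore remains valid, and the proof of Theorem 3 changes only in its constants. On $\mathcal C_\ell$, all stored numbers are bounded, so $O(\log(1/\sigma))$ bits suffice.

Fix a sufficiently small $\varepsilon$ and a sufficiently large constant $A$, both depending only on $\ell$. Let the measurement noise be bounded by $\sigma$ and independent of the state and sensors. Define the *settling time* of a filter as the least $k$ such that $\Pr(|e_k|\le A\sigma)\ge1/2$ for every system in $\mathcal C_\ell$ and every state in the initial cube.

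**Corollary 1.** *Let $\sigma\to0$, and let $B$ be at most a fixed power of $\log(1/\sigma)$. The least settling time of a $B$-point predictive filter is*
$$(\ell+o(1))\log_2\log(1/\sigma).$$
*If $B\ge C\log(1/\sigma)$, the least settling time of a $B$-bit filter is*
$$(\ell-1+o(1))\log_2\log(1/\sigma).$$
*These values are attained by the one-pass filter and the rounded two-pass filter, respectively.*

**Proof.** Theorem 1, with $\delta=1/4$, shows that settling requires
$$2^{\nu(k)}\ge\frac{\log(1/(A\sigma))}{\log(B^2/(c\varepsilon))}.$$
The denominator is $O(\log\log(1/\sigma))$. Conversely, apply Theorem 3 with $\hat x_0=0$, $P_0=\varepsilon^2I$, $Q_k=0$, $R_k=\sigma^2$, $\rho=\sqrt\ell$, and $\theta=1$. The error is at most $A\sigma$ once $2^{\nu(k)}\ge\log_2(1/\sigma)$. ∎

For $\ell=2$, recalibration thus halves the best possible settling time asymptotically. For every $\ell\ge2$, additional passes cannot improve its leading term.

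### 3.4 Accuracy after the transient

The enlarged covariances need not cause a lasting loss of accuracy. Let $P_k^*$ be the covariance of the linear KF with data $(F_k^*,H_k^*,Q_k,R_k)$ and initial covariance $P_0$. This benchmark uses the unknown true trajectory.

For $\sigma>0$, let $k_*$ be the first $k\ge\ell$ at which the second term in the brackets of (9) is at most $\sigma$. For two passes,
$$k_*\le(\ell-1)\log_2\log_2(1/\sigma)+O(\ell).$$

**Theorem 4.** *In the setting of Theorem 3, suppose that $Q_k,R_k\succeq\kappa\sigma^2I$ with $\kappa,\sigma>0$. For each $\delta>0$, there are $c'>0$ and $k_0$, depending only on $n,\ell,L,\kappa,\delta$, such that $\theta,\eta,\gamma\varepsilon\le c'$ implies*
$$(1+\delta)^{-1}P_k^*\preceq P_k\preceq(1+\delta)P_k^*\qquad\text{for all }k\ge k_*+k_0 .$$

**Proof.** For $k\ge k_*$, both covariances lie between $c\kappa\sigma^2I$ and $C\sigma^2I$. The lower bounds follow from the information form. The upper bound for $P_k$ is (9). The upper bound for $P_k^*$ follows from Lemma 1(b) and Assumption 2, as in the proof of (11).

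Let $\mathcal R_k$ be the covariance map of the benchmark. For $k>k_*$, apply Lemma 1(c) to $\mathcal D_k$ and $(P_{k-1},F_k^*,H_k^*,Q_k,R_k)$. This gives
$$P_k\approx_\omega\mathcal R_k(P_{k-1}),\qquad\omega=C\big(\theta+\eta+\gamma^2\sigma^2/\kappa\big).$$

Suppose that $0\prec X\preceq tY$, with $t\ge1$ and $Y\preceq C\sigma^2I$. Since $Q_k\succeq\kappa\sigma^2I$,
$$F_k^*XF_k^{*T}+Q_k\preceq\big[1+(1-c\kappa)(t-1)\big]\big(F_k^*YF_k^{*T}+Q_k\big).$$
The measurement update preserves this comparison, because it adds the same positive semidefinite matrix to both inverses.

Let $t_k\ge1$ be the least number with $t_k^{-1}P_k^*\preceq P_k\preceq t_kP_k^*$. We obtain
$$t_{k_*}\le C/\kappa,\qquad t_k\le e^\omega\big[1+(1-c\kappa)(t_{k-1}-1)\big].$$
For small $\omega$, this recursion is a uniform contraction whose fixed point tends to one as $\omega\to0$. The claim follows. ∎

When the noise is degenerate, a recursive filter can remain less accurate than an estimator with full access to the past at every step.

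**Proposition 1.** *For $B\ge1$, $0<\sigma\le1$, and $\delta\in(0,1)$, there is a random four-state system with exact measurements and process noise bounded by $\sigma$ that satisfies Assumptions 1 and 2 with $\ell=L=2$ and has the following property. At each $k\ge2$, the measurements and sensors determine $x_k^{(3)}$ exactly. Nevertheless, every $B$-bit filter has $|e_k^{(3)}|\ge c_\delta\sigma^2/B^2$ with probability at least $1-\delta$.*

**Proof.** Take
$$f_k(x)=(0,0,x^{(1)},x^{(2)}),\qquad h_k(x)=\big(x^{(1)}+g_k(x^{(2)}),\ x^{(4)}\big).$$
Let the $w_k$ be independent and uniform on $[-\sigma/2,\sigma/2]^2\times\{0\}^2$. Let the $g_k$ be independent copies of the function $g_1$ from the proof of Theorem 1(b), with $\ell=2$ and $\varepsilon=\sigma$. The assumptions follow from the derivative bounds in (2), and
$$x_k^{(3)}=z_{k-1}^{(1)}-g_{k-1}\big(z_k^{(2)}\big).$$

Condition on everything before step $k-1$, and apply the first step of the construction in Theorem 1 to $(x_{k-1}^{(1)},x_{k-1}^{(2)})$. Up to total variation distance $\delta/3$, this pair is uniform on a box, given the record and the box. The first side has length $a_1\ge c_\delta\sigma^2/B^2$.

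Step $k$ supplies only the second coordinate of this pair and independent data. The first coordinate, which equals $x_k^{(3)}$, therefore remains uniform on that side. Its error exceeds $\delta a_1/4$ with probability at least $1-\delta$. ∎

## 4 Conclusion

For uniformly reconstructible systems with bounded Lipschitz Jacobians and small bounded disturbances, the optimal worst-case order of local convergence of a finite-memory filter is $2^{1/(\ell-1)}$. The conventional framework is limited to $2^{1/\ell}$, whatever bounded-size moment rule or inflation it uses. One re-approximation after the update closes this gap. The resulting filter can also be tuned to avoid overconfidence, within any prescribed tolerance, uniformly in time and in the noise covariances.

The lower bounds are worst-case statements for filters that do not revisit old sensors. They do not apply to moving-horizon estimators, or to a parametric sensor family whose members can be stored exactly. The accuracy bounds are local, and we have not optimized their constants or tested the tuning numerically. Choosing $\gamma$ from the data while retaining these guarantees remains open.

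## Appendix A. Supplementary proof for Theorems 2–4

For data $\mathcal D=(P,F,H,Q,R)$ with $P,Q,R\succ0$, let $K$ and $P_+$ be the gain and updated covariance of one linear KF step. Define its error map by
$$\mathcal E_{\mathcal D}(e,w,v)=(I-KH)(Fe+w)-Kv .$$

**Lemma 1.** *(a) The map $\mathcal E_{\mathcal D}$ sends the covariance $\operatorname{diag}(P,Q,R)$ to $P_+$, and*
$$|\mathcal E_{\mathcal D}(e,w,v)|_{P_+}\le|e|_P+|w|_Q+|v|_R .$$

*(b) For every $y_1$,*
$$|y_1|_{P_+}^2=\min_{y_0}\big\{|y_0|_P^2+|y_1-Fy_0|_Q^2+|Hy_1|_R^2\big\}.$$

*(c) There are absolute constants $t_0,C>0$ with the following property. Suppose that $t\le t_0$ and that the data $\mathcal D'$ satisfy $P'\approx_tP$, $Q'\approx_tQ$, $R'\approx_tR$, and*
$$\|Q^{-1/2}(F'-F)P^{1/2}\|\le t,\qquad\|R^{-1/2}(H'-H)P_+^{1/2}\|\le t .$$
*Then $P_+'\approx_{Ct}P_+$ and*
$$|(\mathcal E_{\mathcal D'}-\mathcal E_{\mathcal D})(e,w,v)|_{P_+}\le Ct\big(|e|_P+|w|_Q+|v|_R\big).$$

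**Proof.** Define
$$M(y_0,y_1)=(y_0,\ y_1-Fy_0,\ Hy_1),\qquad W=\operatorname{diag}(P,Q,R)^{-1},\qquad N=M^TWM .$$
Minimizing $y^TNy$ over $y_0$ leaves the matrix
$$(FPF^T+Q)^{-1}+H^TR^{-1}H=P_+^{-1}.$$
This proves (b) and shows that $P_+$ is the lower right block of $N^{-1}$. It also gives
$$|y_0|_P\le|N^{1/2}y|,\qquad|y_1|_{P_+}\le|N^{1/2}y| . \tag{12}$$

The same elimination shows that $\mathcal E_{\mathcal D}(e,w,v)$ is the second block of the weighted least squares solution $N^{-1}M^TW(e,w,-v)$. This solution has covariance $N^{-1}$ when its input has covariance $W^{-1}$. The matrix $V=W^{1/2}MN^{-1/2}$ has orthonormal columns, so (12) proves (a).

For (c), the Jacobian conditions and (12) give $\|W^{1/2}(M'-M)N^{-1/2}\|\le2t$. Also, $W^{-1/2}W'W^{-1/2}=I+O(t)$. Hence
$$N^{-1/2}N'N^{-1/2}=I+O(t),\qquad N^{1/2}(N')^{-1}M'^TW'W^{-1/2}=V^T+O(t),$$
with absolute constants in operator norm. Inverting the first relation and taking the lower right block compares $P_+'$ with $P_+$. The second relation, together with (12), compares the error maps. ∎
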